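\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{tcolorbox}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtcolorbox{result}{colback=green!8!white,colframe=black}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\vw}{\bs{w}}
\newcommand{\vv}{\bs{v}}
\newcommand{\vu}{\bs{u}}
\newcommand{\ve}{\bs{e}}
\newcommand{\vx}{\bs{x}}
\newcommand{\vy}{\bs{y}}
\newcommand{\mH}{\bs{H}}
\newcommand{\mB}{\bs{B}}
\newcommand{\mG}{\bs{G}}
\newcommand{\mI}{\bs{I}}
\newcommand{\mM}{\bs{M}}
\newcommand{\mV}{\bs{V}}

\begin{document}
\title{Sharp Sparsification Bounds for Self-Distillation\\ in Hilbert Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In self-distillation, a model is repeatedly refitted to its own predictions. Mobahi, Farajtabar and Bartlett analyzed this loop for regression in a Hilbert space with loss tolerance $\epsilon$, and proved that the coefficients of weak basis functions shrink relative to those of strong ones. Their guarantee is one-sided, its horizon is inversely proportional to the condition number $\kappa$ of the Gram matrix, and the relative shrinkage it certifies never exceeds $e^{1/4}$. We give matching upper and lower bounds in the same setting, for every label vector and every round until the solution collapses. We show that the predictions stay within mean squared distance $\epsilon/4$ of one explicit curve, along which they advance by about $\sqrt{\epsilon}$ per round. This determines the collapse time, every coefficient, and every ratio of coefficients, up to a shift of $O(1+\log\kappa)$ rounds that does not depend on $\epsilon$. Both the constant $1/4$ and the order of the shift are optimal. As $\epsilon\to0$, we obtain exact asymptotics for the final coefficients. The sparsity reached before collapse, previously bounded below only by a constant, grows as an explicit power of $1/\epsilon$.
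\end{abstract}

\section{Introduction}

\paragraph{Self-Distillation.} Distillation trains a student model on the outputs of a teacher \cite{hinton}. It can help even when the two share an architecture, in which case the procedure can be iterated \cite{furlanello}. Mobahi, Farajtabar and Bartlett \cite{mfb} proposed an explanation in a model where each round returns the function of least Hilbert norm that fits the current labels to within a tolerance $\epsilon$. All the solutions are expansions in one basis. The main result of \cite{mfb}, Theorem~5, is a lower bound on how quickly the weights of some basis functions fall relative to others. The difficulty is that the tolerance selects a new ridge parameter in each round, through a nonlinear equation involving all earlier rounds.

\paragraph{Extensions.} Later theory has mostly treated the ridge parameters as given. Borup and Andersen \cite{borup} compute the relative shrinkage exactly for a constant parameter and show that mixing in the true labels dampens it; their supplement carries some of their results over to the constrained problem. The risk of one or several rounds with tuned parameters is studied in \cite{das,pareek,dang,lecoiu}, and \cite{wu} analyzes self-training as a spectral filter. We know of no work that determines the sparsification rate under the tolerance constraint of \cite{mfb}.

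\paragraph{Proximal Methods.} On the training inputs, a round minimizes a quadratic over a ball centered at the current labels. It is therefore a step of the ball-proximal method \cite{carmon,brox}. Let $r_0$ be the initial distance to the minimizer, measured in radii. For convex objectives that method ends within $\lceil r_0^2\rceil$ steps \cite{brox}, and within $O(1+r_0)$ steps with a dimension-dependent constant \cite{richtarik}. Gupta, Balakrishnan and Ramdas \cite{gupta} found the worst-case order of the length of gradient flow on quadratics. A round is also a backward Euler step for that flow. Bounding the error of backward Euler by its increments is a classical idea in numerical analysis \cite{jnt,kopteva}, and our Theorem~\ref{thm:curve} is an estimate of this type with the optimal constant.

\paragraph{Contributions.} We determine the sparsification rate without adding any assumption to \cite{mfb}. Our main result, Theorem~\ref{thm:main}, bounds the relative shrinkage $\rho_t$ after $t$ fits {\bf from both sides by the same explicit sequence} $\hat\rho_t$, all the way to collapse. The table compares the guarantees. In it, $K$ is the sample size, $r_0=\|\vy_0\|/\sqrt{K\epsilon}$ is the normalized size of the labels, and $\Lambda_0\ge r_0$ is the length of an explicit curve.

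\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
 & Mobahi et al.\ \cite{mfb} & This work\\ \hline
Fits $T$ before collapse & $T\ge\lfloor (r_0-1)/\kappa\rfloor$ & $\Lambda_0-1-\frac13\log\kappa\le T<\Lambda_0$\\
Rounds covered & $t\le (r_0-1)/\kappa$ & all $t\le T$\\
Relative shrinkage & a lower bound, at most $e^{1/4}$ & $\hat\rho_t\le\rho_t\le\hat\rho_{t+\lceil(1+\log\kappa)/2\rceil}$\\
Sparsity as $\epsilon\to0$ & a constant lower bound & an exact power of $1/\epsilon$
\end{tabular}
\end{center}

We prove that {\bf the logarithmic shift is unavoidable} in this comparison. We also give a closed-form bound that {\bf dominates Theorem~5 of \cite{mfb} factor by factor}, and another that involves neither $\kappa$ nor the smallest eigenvalue.

\paragraph{Organization.} Section~\ref{sec:setup} recalls the model and the existing guarantee. Section~\ref{sec:sd} contains our results. It first identifies the curve followed by the predictions, then counts the rounds, and then derives the evolution of the basis and its limits for small $\epsilon$. Section~\ref{sec:example} works through an example with two training points. All proofs are in Appendix~\ref{sec:proofs}, in the order of the statements.

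\section{Problem Setup}
\label{sec:setup}

Vectors and matrices are in boldface, with entries $\bs a[k]$ and $\bs A[j,k]$. The norm $\|\cdot\|$ is Euclidean and logarithms are natural.

Let $\vx_1,\dots,\vx_K$ be training inputs with label vector $\vy_0\in\mathbb R^K$. Let $\mathcal F$ be a Hilbert space of functions with squared norm $R$ and reproducing kernel $g$. (In \cite{mfb}, $g$ arises as the Green's function of the regularizer.) As in that paper, the matrix $\mG[j,k]\triangleq g(\vx_j,\vx_k)/K$ is positive definite. Every positive definite matrix occurs in this way. Write $\mG=\mV^\top\bs D\mV$, with $\mV$ orthogonal and $\bs D$ diagonal with entries $d_1,\dots,d_K$, and set
\[
\mH\triangleq\bs D^{-1},\qquad \kappa\triangleq d_{\max}/d_{\min}.
\]
Given $\epsilon>0$, round $t=0,1,\dots$ computes
\begin{equation}
f_t^*\triangleq\arg\min_{f\in\mathcal F}R(f)\quad\text{s.t.}\quad\frac1K\sum_k\big(f(\vx_k)-\vy_t[k]\big)^2\le\epsilon,
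\qquad \vy_{t+1}[k]\triangleq f_t^*(\vx_k).
\end{equation}

\subsection{Non-Trivial Solutions and Their Closed Form}

We rotate the labels and measure them in units of the tolerance:
\[
\vw_t\triangleq\frac{\mV\vy_t}{\sqrt{K\epsilon}},\qquad r_t\triangleq\|\vw_t\|,\qquad T\triangleq\min\{t: r_t\le1\}.
\]
The signs of the eigenvectors are chosen so that $\vw_0$ has non-negative entries. We assume $r_0>1$ throughout. From round $T$ on the solution is zero, which is called \emph{collapse}.

For $t<T$ the constraint is active and $f_t^*$ is a kernel ridge solution \cite[Section~2]{mfb}. Its ridge parameter $c_t>0$ satisfies
\begin{equation}
\label{eq:rec}
\vw_{t+1}=(\mI+c_t\mH)^{-1}\vw_t,\qquad\|\vw_t-\vw_{t+1}\|=1 .
\end{equation}
This determines $c_t$, since the residual increases strictly from $0$ to $r_t$ with the parameter. Let $\bs g_{\vx}[k]\triangleq g(\vx,\vx_k)/K$ and $\bs p_{\vx}\triangleq\bs D^{-1}\mV\bs g_{\vx}$. Then
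\begin{equation}
\label{eq:basis}
f_t^*(\vx)=\bs p_{\vx}^\top\mB_t\mV\vy_0,\qquad \mB_t\triangleq\prod_{i=0}^t(\mI+c_i\mH)^{-1}.
\end{equation}
The entries of $\bs p_{\vx}$ are the \emph{basis functions}, and the diagonal matrix $\mB_t$ holds their weights.

We record some elementary facts, familiar for ball-proximal steps \cite{brox,richtarik}. By \eqref{eq:rec}, $\vw_t=\vw_{t+1}+c_t\mH\vw_{t+1}$ and the last term is a unit vector. Hence
\begin{equation}
\label{eq:basic}
c_t=\frac1{\|\mH\vw_{t+1}\|},\qquad \sqrt{r_{t+1}^2+1}\le r_t\le r_{t+1}+1,\qquad r_0-1\le T\le r_0^2 .
\end{equation}
Each non-zero entry of $\vw_t$ decreases but stays positive for $t\le T$. So $c_0<c_1<\dots<c_{T-1}$ and $0<r_T\le1$.

\subsection{The Existing Bound}

For a pair with $d_j<d_k$ and for $1\le t\le T$, the \emph{relative shrinkage} after $t$ fits is
\begin{equation}
\label{eq:rho}
\rho_t=\rho_t(j,k)\triangleq\frac{\mB_{t-1}[k,k]}{\mB_{t-1}[j,j]}=\prod_{i=0}^{t-1}\frac{1+c_i/d_j}{1+c_i/d_k}.
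\end{equation}
Theorem~5 of \cite{mfb} states that
\begin{equation}
\label{eq:old}
\rho_t\ge\left(\frac{r_0-1+d_{\min}/d_j}{r_0-1+d_{\min}/d_k}\right)^t\qquad\text{for } t\le\frac{r_0-1}{\kappa}.
\end{equation}
The base is at most $1+(1-1/\kappa)/(r_0-1)$. In the permitted range, the right side is therefore at most $\exp\big(\frac1\kappa(1-\frac1\kappa)\big)\le e^{1/4}$. Thus \eqref{eq:old} establishes the direction of the effect, but it cannot show that one weight becomes negligible next to another.

\section{Self-Distillation}
\label{sec:sd}

\subsection{Unfolding the Recurrence into a Curve}

Consider the curve $s\mapsto e^{-s\mH}\vw_0$, $s\ge0$, which is the gradient flow of $\frac12\vw^\top\mH\vw$. It depends on $\epsilon$ only through its scale. Let $\tau_t\triangleq c_0+\dots+c_{t-1}$, with $\tau_0=0$. Each round introduces a deviation from the curve, but these deviations remain bounded for the whole run.

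\begin{result}
\begin{theorem}
\label{thm:curve}
For $0\le t\le T$, the vector $\ve_t\triangleq\vw_t-e^{-\tau_t\mH}\vw_0$ has non-negative entries and $\|\ve_t\|<\frac12$. In the original coordinates,
\[
\frac1K\,\big\|\vy_t-e^{-\tau_t\mG^{-1}}\vy_0\big\|^2<\frac\epsilon4 .
\]
The constant $\frac14$ cannot be lowered, for any $\mG$.
\end{theorem}
\end{result}

\subsection{Number of Self-Distillation Rounds}

The time $\tau_t$ still depends on the unknown parameters $c_i$. Since every step has length one, we locate it by arc length. For $\vv\in\mathbb R^K$ define
\[
\Lambda(\vv)\triangleq\int_0^\infty\|\mH e^{-s\mH}\vv\|\,ds,\qquad q(\vv)\triangleq\frac{\Lambda(\vv)}{\|\mH\vv\|}\quad(\vv\ne\bs0).
\]
The function $\Lambda$ is a norm. It is the length of the flow from $\vv$ to the origin, so $\Lambda(\vv)\ge\|\vv\|$. The integrand lies between $e^{-s/d_{\min}}\|\mH\vv\|$ and $e^{-s/d_{\max}}\|\mH\vv\|$, so
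\[
d_{\min}\le q(\vv)\le d_{\max}.
\]
One may regard $q(\vv)$ as an effective eigenvalue of $\vv$. A step can reduce $\Lambda$ by more than its own length, because it cuts across the bends of the curve. The next proposition shows that every such saving forces $q$ to increase.

\begin{result}
\begin{proposition}
\label{prop:step}
Let $\vv\neq\bs0$, $c>0$ and $\vv^+=(\mI+c\mH)^{-1}\vv$. Then
\begin{equation}
\label{eq:step}
1\le\frac{\Lambda(\vv)-\Lambda(\vv^+)}{\|\vv-\vv^+\|}\le1+\frac13\log\frac{q(\vv^+)}{q(\vv)} .
\end{equation}
Consequently $q(\vv^+)\ge q(\vv)$, and
\begin{equation}
\label{eq:length}
\Lambda(\vv)\le\|\vv\|\Big(1+\frac13\log\frac{d_{\max}}{q(\vv)}\Big).
\end{equation}
\end{proposition}
\end{result}

Over an entire run $q$ grows by a factor of at most $\kappa$, however many rounds there are. To state what follows from this, define
\begin{equation}
\label{eq:clock}
\Lambda_0\triangleq\Lambda(\vw_0),\qquad L(s)\triangleq\int_0^s\|\mH e^{-s'\mH}\vw_0\|\,ds',\qquad n\triangleq\Big\lceil\frac{1+\log\kappa}2\Big\rceil .
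\end{equation}
Let $\sigma_t\triangleq L^{-1}(t)$ be the time at which the curve has covered length $t$, with $\sigma_t\triangleq\infty$ for $t\ge\Lambda_0$.

\begin{result}
\begin{theorem}
\label{thm:rounds}
The number of fits before collapse satisfies
\[
\Lambda_0-1-\tfrac13\log\kappa\le T<\Lambda_0 .
\]
For $0\le t\le T$ we have $t\le L(\tau_t)\le t+\frac12(1+\log\kappa)$, and hence $\sigma_t\le\tau_t\le\sigma_{t+n}$.
\end{theorem}
\end{result}

The length $\Lambda_0$ is proportional to $\epsilon^{-1/2}$, while the error term does not depend on $\epsilon$. For $\kappa=1$ the theorem gives $T$ exactly. By \cite[Theorem~10]{gupta}, $\Lambda_0/r_0$ is at most a constant times $\min\{\sqrt K,\sqrt{1+\log\kappa}\}$, so the same holds for $T/r_0$. We do not use this last fact below.

\subsection{Evolution of Basis}

Let $\hat c_i\triangleq\sigma_{i+1}-\sigma_i$ be the time the curve takes to go from length $i$ to length $i+1$, with $\hat c_i\triangleq\infty$ if $\sigma_{i+1}=\infty$. These numbers are read off the single scalar function $L$, with no recurrence to solve. Define
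\[
\hat\rho_t\triangleq\prod_{i=0}^{t-1}\frac{1+\hat c_i/d_j}{1+\hat c_i/d_k},\qquad \hat b_t(d)\triangleq\prod_{i=0}^{t-1}\frac1{1+\hat c_i/d}.
\]
A factor with $\hat c_i=\infty$ stands for its limit, which is $d_k/d_j$ in the first product and $0$ in the second. The following is our main result.

\begin{result}
\begin{theorem}
\label{thm:main}
Suppose $\|\vy_0\|>\sqrt{K\epsilon}$, and let $n=\lceil(1+\log\kappa)/2\rceil$. For every $1\le t\le T$ and every pair with $d_j<d_k$,
\[
\hat\rho_t\;\le\;\frac{\mB_{t-1}[k,k]}{\mB_{t-1}[j,j]}\;\le\;\hat\rho_{t+n}.
\]
Each individual weight satisfies $\hat b_{t+n}(d_k)\le\mB_{t-1}[k,k]\le\hat b_t(d_k)$, for $k=1,\dots,K$.
\end{theorem}
\end{result}

On every instance, then, no valid lower bound can be ahead of $\hat\rho_t$ by more than $n$ rounds. In particular $1\le\rho_t/\hat\rho_t\le(d_k/d_j)^n$, uniformly in $t$, $\epsilon$ and the labels. For $\kappa=10^8$ the shift is $n=10$. Its order of growth cannot be reduced, here or in Theorem~\ref{thm:rounds}.

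\begin{result}
\begin{proposition}
\label{prop:shift}
There are instances with arbitrarily large $\kappa$, each with a pair $d_j<d_k$ and an integer $n'\ge(\log\kappa)/400$, such that $T\le\Lambda_0-n'$ and $\rho_T>\hat\rho_{T+n'}$.
\end{proposition}
\end{result}

We next give bounds that do not require inverting $L$. For $\theta>0$ let
\[
m_\theta\triangleq\Big(\sum_{l:\,d_l\ge\theta}\vw_0[l]^2\Big)^{1/2},\qquad d_*\triangleq\max\{d_l:\vw_0[l]\ne0\}.
\]
We have $d_*=d_{\max}$ unless $\vy_0$ is orthogonal to the top eigenspace of $\mG$.

\begin{result}
\begin{theorem}
\label{thm:closed}
Let $1\le t\le T$ and $d_j<d_k$.
\begin{enumerate}
\item[(a)] With $\bar d\triangleq\max\big\{q(\vw_0),\,d_{\min}\frac{\Lambda_0-1}{r_0-1}\big\}$,
\[
\rho_t\ge\prod_{i=1}^t\frac{\Lambda_0-i+\bar d/d_j}{\Lambda_0-i+\bar d/d_k}.
\]
Every factor is at least the base in \eqref{eq:old}. Equality holds in the displayed bound whenever $\vy_0$ is an eigenvector of $\mG$.
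\item[(b)] For every $\theta>0$,
\[
\rho_t\ge\left(\frac{m_\theta+\theta/d_j}{r_t+\theta/d_j}\right)^{\theta(1/d_j-1/d_k)},\qquad\text{where } r_t\le T-t+1 .
\]
\item[(c)] After the last fit, $\rho_T\le\dfrac{d_k}{d_j}\,(2r_0)^{d_*(1/d_j-1/d_k)}$.
\end{enumerate}
\end{theorem}
\end{result}

Part (a) implies \eqref{eq:old} and extends it to all $t\le T$. Part (b) does not involve $d_{\min}$ or $\kappa$. It remains informative for kernels with rapidly decaying eigenvalues, whereas \eqref{eq:old} covers no round once $\kappa>r_0-1$.

The ratios compare basis functions two at a time. We can also say which basis functions may be discarded outright.

\begin{result}
\begin{proposition}
\label{prop:count}
Let $1\le t\le T$. Delete from the expansion of $f_{t-1}^*$ all basis functions with $d_k\le\sigma_t/\log(2r_0)$. The mean squared change of the predictions on the training inputs is less than $\epsilon$. On the other hand, $\mB_{t-1}[k,k]\ge1/e$ whenever $d_k\ge\sigma_{t+n}$.
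\end{proposition}
\end{result}

\subsection{Comparison with Early Stopping}

In \cite{mfb}, early stopping means a single fit with a larger tolerance. By \eqref{eq:rho}, a single fit that gives weight $\beta$ to the eigenvalue $d_k$ gives weight at least $\beta d_j/d_k$ to a smaller eigenvalue $d_j$. Many fits with a small tolerance cut off the spectrum much more sharply.

\begin{result}
\begin{proposition}
\label{prop:limit}
Fix $\mG$ and $\vy_0\ne\bs0$. Let $\epsilon\to0$ and $t/T\to\vartheta\in(0,1)$. Then $\mB_{t-1}[k,k]\to e^{-s/d_k}$ for every $k$, where $s$ is the solution of $L(s)/\Lambda_0=\vartheta$. This equation does not involve $\epsilon$.
\end{proposition}
\end{result}

In this limit, weight $\beta$ at $d_k$ comes with weight $\beta^{d_k/d_j}$ at $d_j$. The weight thus decays exponentially in $d_k/d_j$, while for early stopping it decays no faster than the reciprocal of $d_k/d_j$.

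\subsection{Exact Rates in the Near Interpolation Regime}

Suppose $\kappa>1$, and let $\gamma\triangleq\min_{d_j<d_k}(1/d_j-1/d_k)$. The sparsity index of \cite{mfb} is the minimum over pairs of the right side of \eqref{eq:old}. Their Theorem~6 shows that its value at $t=(r_0-1)/\kappa$ tends to the constant $e^{d_{\min}\gamma/\kappa}$ as $\epsilon\to0$. We determine the sparsity that the process actually attains,
\[
S\triangleq\min_{d_j<d_k}\rho_T(j,k).
\]

\begin{result}
\begin{theorem}
\label{thm:interp}
Fix $\mG$ and $\vy_0\neq\bs0$. Put $b_k\triangleq d_*/d_k$ and $m\triangleq m_{d_*}$, which is a fixed multiple of $\epsilon^{-1/2}$. As $\epsilon\to0$,
\[
\mB_{T-1}[k,k]=(1+o(1))\,\frac{\Gamma(r_T+b_k)}{\Gamma(r_T)}\,m^{-b_k},\qquad
\rho_T=(1+o(1))\,\frac{\Gamma(r_T+b_k)}{\Gamma(r_T+b_j)}\,m^{b_j-b_k},
\]
where $\Gamma$ is the Gamma function. If $\kappa>1$, then $S=\Theta\big(\epsilon^{-d_*\gamma/2}\big)$.
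\end{theorem}
\end{result}

The remainder $r_T\in(0,1]$ need not converge. For an eigenvector $\vy_0$ it equals $r_0+1-\lceil r_0\rceil$. It affects $\rho_T$ only through a factor bounded away from zero and infinity.

\section{Illustrative Example}
\label{sec:example}

Take $K=2$, $d_1=1$, $d_2=2$ and $\vw_0=(N,N)$. With $p=e^{-s/2}$, the curve is the parabolic arc $(Np^2,Np)$, $0<p\le1$. Its length is
\[
\Lambda_0=N\int_0^1\sqrt{1+4p^2}\,dp=N\Big(\frac{\sqrt5}2+\frac{\log(2+\sqrt5)}4\Big)\approx1.4789\,N .
\]
Let $N=100$. The bound \eqref{eq:old} covers $70$ fits and certifies a ratio of about $1.28$. Theorem~\ref{thm:rounds} gives $146.6<T<147.9$, so there are exactly $147$ fits. Theorem~\ref{thm:closed}(b) with $\theta=2$ gives $\rho_T\ge102/3=34$. Since $n=1$, Theorem~\ref{thm:main} places each $\rho_t$ between two consecutive terms of the sequence $\hat\rho$.

As $N$ grows, the ratio certified by \eqref{eq:old} stays below $1.29$. By Theorem~\ref{thm:interp}, the true final ratio is $(1+o(1))\,N/(1+r_T)$.

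\section{Conclusion}

Self-distillation with a fixed tolerance follows the curve $e^{-s\mG^{-1}}\vy_0$ at a nearly constant pace in arc length. From this we obtained the number of rounds and the weights of all basis functions, up to a shift of optimal order $\log\kappa$, together with the exact growth of sparsity near interpolation.

We have not optimized the numerical constants in front of $\log\kappa$. The analysis concerns squared loss with a quadratic regularizer, and it describes the fitted functions without making claims about test error. It would be interesting to know whether a similar description holds for cross-entropy.

\newpage
\appendix

\section{Proofs}
\label{sec:proofs}

Write $h_k\triangleq1/d_k$. For a pair with $d_j<d_k$, let
\[
\phi(c)\triangleq\log\frac{1+c/d_j}{1+c/d_k},\qquad\text{so that}\qquad\phi'(c)=\frac{d_k-d_j}{(c+d_j)(c+d_k)},\qquad\log\rho_t=\sum_{i<t}\phi(c_i).
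\]
The function $\phi$ is increasing and concave with $\phi(0)=0$, hence subadditive. It also satisfies
\begin{equation}
\label{eq:phi}
\phi(c)\le\min\big\{c\,(h_j-h_k),\ \log(d_k/d_j)\big\}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:curve}}

For $h\ge0$ define
\[
P_t(h)\triangleq\prod_{i<t}\frac{e^{c_ih}}{1+c_ih}\ \ge1 .
\]
Each factor is log-convex, so $P_t$ is convex, and $P_t(0)=1$. Put $\bs E_t\triangleq e^{-\tau_t\mH}\vw_0$. Then $\bs E_t[k]=\vw_t[k]/P_t(h_k)$, so $\ve_t=\vw_t-\bs E_t$ has non-negative entries.

\paragraph{Two formulas for the change in the error.} Fix $t<T$. Let $\vu\triangleq\vw_t-\vw_{t+1}$, a unit vector with non-negative entries, and put $a_k\triangleq c_th_k$ and $\omega_k\triangleq e^{a_k}-1$. We have
\[
\vw_{t+1}[k]=\frac{\vu[k]}{a_k},\qquad\vw_t[k]=\frac{(1+a_k)\vu[k]}{a_k},
\]
\[
\bs E_t[k]-\bs E_{t+1}[k]=\omega_k\bs E_{t+1}[k]=(1-e^{-a_k})\bs E_t[k].
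\]
Substituting $\bs E_{t+1}=\vw_{t+1}-\ve_{t+1}$ gives the first formula,
\begin{equation}
\label{eq:first}
\ve_t[k]-\ve_{t+1}[k]=\omega_k\xi_k,\qquad\xi_k\triangleq\ve_{t+1}[k]-\beta_k\vu[k],\qquad\beta_k\triangleq\frac1{a_k}-\frac1{e^{a_k}-1}.
\end{equation}
Here $\beta_k\le\frac12$, because $\frac1{e^a-1}+\frac12=\frac12\coth\frac a2\ge\frac1a$ for $a>0$.

For the second formula, substitute $\bs E_t[k]=\vw_t[k]/P_t(h_k)$ instead, and use the identity
\[
\frac{(1+a)(1-e^{-a})}a=1+a\int_0^1se^{-as}\,ds .
\]
This gives
\begin{equation}
\label{eq:second}
\ve_t[k]-\ve_{t+1}[k]=\frac{\vu[k]\,h_k}{P_t(h_k)}\,J(h_k),\qquad J(h)\triangleq\frac{P_t(h)-1}h-c_t\int_0^1se^{-c_ths}\,ds .
\end{equation}

\paragraph{A single change of sign.} The quotient $(P_t(h)-1)/h$ is non-decreasing by convexity, and the integral is decreasing in $h$. So $J$ is increasing. Let $h^\circ$ be the smallest $h_k$ with $J(h_k)\ge0$, or the largest $h_k$ if there is none. Comparing \eqref{eq:first} and \eqref{eq:second}, we see that $\xi_k\le0$ when $h_k<h^\circ$ and $\xi_k\ge0$ when $h_k>h^\circ$. With $\omega^\circ\triangleq e^{c_th^\circ}-1>0$, this means that $\omega_k\xi_k\ge\omega^\circ\xi_k$ for all $k$. Multiply by $\ve_{t+1}[k]\ge0$ and sum over $k$:
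\[
\langle\ve_{t+1},\ve_t-\ve_{t+1}\rangle\ge\omega^\circ\Big(\|\ve_{t+1}\|^2-\tfrac12\langle\ve_{t+1},\vu\rangle\Big)\ge\omega^\circ\|\ve_{t+1}\|\Big(\|\ve_{t+1}\|-\tfrac12\Big).
\]
If $\|\ve_{t+1}\|\ge\frac12$, then $\|\ve_{t+1}\|^2\le\langle\ve_{t+1},\ve_t\rangle$, and hence $\|\ve_t\|\ge\|\ve_{t+1}\|\ge\frac12$. Since $\ve_0=\bs0$, induction gives $\|\ve_t\|<\frac12$ for all $t\le T$.

\paragraph{Optimality.} Let $\vy_0$ be an eigenvector with eigenvalue $d$, scaled so that $r_0=N^2$ for an integer $N\ge2$. Then $r_i=N^2-i$ and $c_i=d/r_{i+1}$. At $t=N^2-N$,
\[
\frac{\tau_t}d=\sum_{l=N}^{N^2-1}\frac1l=\log N+\frac1{2N}+O(N^{-2}).
\]
Therefore $\|\ve_t\|=N-N^2e^{-\tau_t/d}=\frac12+O(1/N)$. \qed

\subsection{Proof of Proposition~\ref{prop:step}}

The claim \eqref{eq:step} is unchanged by scaling $\vv$, so assume that $\vu\triangleq\vv-\vv^+$ is a unit vector. Let $\mM\triangleq c\mH$, with diagonal entries $a_k$. Then $\mM\vv^+=\vu$ and $\mM\vv=(\mI+\mM)\vu$.

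Put $F(s)\triangleq\|e^{-s\mM}\vu\|$, which decreases from $1$ to $0$. Let $\mu(s)$ and $\nu(s)$ be the mean and the variance of the numbers $a_k$ under the probability weights $\vu[k]^2e^{-2sa_k}/F(s)^2$. The mean lies between $\min_ka_k>0$ and $\max_k a_k$. Differentiation gives
\[
F'=-\mu F,\qquad\mu'=-2\nu,\qquad\text{and hence}\qquad\int_0^\infty\mu F\,ds=1 .
\]
After rescaling time by $c$ in the definition of $\Lambda$, we have
\[
\Lambda^+\triangleq\Lambda(\vv^+)=\int_0^\infty F\,ds,\qquad
\Lambda(\vv)=\int_0^\infty\|(\mI+\mM)e^{-s\mM}\vu\|\,ds=\int_0^\infty F\sqrt{(1+\mu)^2+\nu}\,ds .
\]
Thus
\[
X\triangleq\Lambda(\vv)-\Lambda^+-1=\int_0^\infty F\Big(\sqrt{(1+\mu)^2+\nu}-(1+\mu)\Big)ds\ \ge0,
\]
which is the lower bound in \eqref{eq:step}.

For the upper bound, the expression in parentheses is at most $\frac\nu{2(1+\mu)}=-\frac14\frac d{ds}\log(1+\mu)$. Integration by parts yields
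\begin{equation}
\label{eq:parts}
4X\le\log(1+\mu(0))-\int_0^\infty\log(1+\mu)\,\mu F\,ds .
\end{equation}
For the first term on the right,
\[
1+\mu(0)=\langle\vu,(\mI+\mM)\vu\rangle\le\|(\mI+\mM)\vu\|=\frac{\|\mH\vv\|}{\|\mH\vv^+\|}=\frac{q(\vv^+)}{q(\vv)}\cdot\frac{\Lambda(\vv)}{\Lambda^+}.
\]
For the second, note that $1/\mu$ has mean $\Lambda^+$ under the probability measure $\mu F\,ds$, and that $y\mapsto\log(1+1/y)$ is convex. By Jensen's inequality, the integral in \eqref{eq:parts} is at least $\log(1+1/\Lambda^+)$. Combining the two estimates,
\[
4X\le\log\frac{q(\vv^+)}{q(\vv)}+\log\frac{\Lambda(\vv)}{\Lambda^++1}
=\log\frac{q(\vv^+)}{q(\vv)}+\log\Big(1+\frac X{\Lambda^++1}\Big)\le\log\frac{q(\vv^+)}{q(\vv)}+X .
\]
This proves \eqref{eq:step}, and comparing its two ends gives $q(\vv^+)\ge q(\vv)$. For \eqref{eq:length}, fix $\vv$, bound $q(\vv^+)$ by $d_{\max}$ in \eqref{eq:step}, and let $c\to\infty$, so that $\vv^+\to\bs0$. \qed

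\subsection{Proof of Theorem~\ref{thm:rounds}}

Apply \eqref{eq:step} to each of the first $t$ steps and add the results. For $0\le t\le T$,
\begin{equation}
\label{eq:telescope}
t\le\Lambda_0-\Lambda(\vw_t)\le t+\frac13\log\frac{q(\vw_t)}{q(\vw_0)} .
\end{equation}
Since $\vw_T\ne\bs0$, the left inequality gives $T<\Lambda_0$. The right inequality, together with \eqref{eq:length} and $r_T\le1$, gives
\[
\Lambda_0\le T+\frac13\log\frac{q(\vw_T)}{q(\vw_0)}+1+\frac13\log\frac{d_{\max}}{q(\vw_T)}\le T+1+\frac13\log\kappa .
\]

Next, $L(\tau_t)=\Lambda_0-\Lambda(\bs E_t)$, where $\bs E_t=e^{-\tau_t\mH}\vw_0$. The norm $\Lambda$ is non-decreasing in the absolute value of each entry. By Theorem~\ref{thm:curve} and \eqref{eq:length},
\[
0\le\Lambda(\vw_t)-\Lambda(\bs E_t)\le\Lambda(\ve_t)\le\frac12+\frac16\log\kappa .
\]
Adding this to \eqref{eq:telescope} gives $t\le L(\tau_t)\le t+\frac12(1+\log\kappa)$. As $L$ is strictly increasing, $\sigma_t\le\tau_t\le\sigma_{t+n}$. \qed

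\subsection{Proof of Theorem~\ref{thm:main}}

Theorem~\ref{thm:rounds} compares the partial sums of the $c_i$ with those of the $\hat c_i$. To pass from sums to products we use the Tomi\'c--Weyl majorization inequality (see \cite{moa}), in the following form.

\emph{Let $\psi$ be differentiable, concave and non-decreasing on $[0,\infty)$, and let $\psi(\infty)$ denote its limit. Let $\alpha_0\le\dots\le\alpha_{N-1}$ lie in $[0,\infty]$, and let $\eta_0,\dots,\eta_{N-1}$ lie in $[0,\infty)$. If $Z_l\triangleq\sum_{i\le l}(\alpha_i-\eta_i)\ge0$ for all $l$, then $\sum_i\psi(\eta_i)\le\sum_i\psi(\alpha_i)$.}

For completeness we recall the argument. The indices with $\alpha_i=\infty$ form a final block, on which the inequality holds term by term. So we may assume that all $\alpha_i$ are finite. Concavity and summation by parts then give
\[
\sum_i\big(\psi(\alpha_i)-\psi(\eta_i)\big)\ge\sum_i\psi'(\alpha_i)(\alpha_i-\eta_i)
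=\psi'(\alpha_{N-1})Z_{N-1}+\sum_{l<N-1}\big(\psi'(\alpha_l)-\psi'(\alpha_{l+1})\big)Z_l\ge0 .
\]

Now suppose also that $\psi(0)=0$. The sequence $c_i$ is increasing, as noted after \eqref{eq:basic}. The sequence $\hat c_i$ is non-decreasing, because $L$ is increasing and concave, so that $L^{-1}$ is convex. We apply the inequality twice.
\begin{itemize}
\item Take $\alpha=(c_0,\dots,c_{t-1})$ and $\eta=(\hat c_0,\dots,\hat c_{t-1})$. The hypothesis holds because $\sigma_l\le\tau_l<\infty$ for $l\le t$.
\item Take $\alpha=(\hat c_0,\dots,\hat c_{t+n-1})$ and $\eta=(0,\dots,0,c_0,\dots,c_{t-1})$, with $n$ leading zeros. The hypothesis holds because $\tau_l\le\sigma_{l+n}$ for $l\le t$.
\end{itemize}
We obtain
\[
\sum_{i<t}\psi(\hat c_i)\le\sum_{i<t}\psi(c_i)\le\sum_{i<t+n}\psi(\hat c_i).
\]
The choice $\psi=\phi$ gives the bounds on the ratio. The choice $\psi(c)=\log(1+c/d_k)$ gives the bounds on the weights. \qed

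\subsection{Proof of Proposition~\ref{prop:shift}}

Let $K\ge4000$ be a multiple of $400$. Set $d_l=2^l$ and $\vw_0[l]=1/20$ for $l=1,\dots,K$. Take $k=K$, $j=K-1600$ and $n'=K/400$. Since $\kappa=2^{K-1}$, we have $n'\ge(\log\kappa)/400$. By \eqref{eq:basic}, $T\le r_0^2=K/400$.

During the time interval $[2^{l-1},2^l]$, coordinate $l$ of the curve moves by $(e^{-1/2}-e^{-1})/20>1/100$. Hence $L(2^l)>l/100$ for $1\le l\le K$. In particular,
\[
T+n'\le K/200<L(2^{K/2})<\Lambda_0 .
\]
This proves the first claim, and it also shows that $\sigma_{T+n'}\le2^{K/2}$. By \eqref{eq:phi},
\[
\log\hat\rho_{T+n'}\le\sigma_{T+n'}/d_j\le2^{1600-K/2}\le2^{-400}.
\]

On the other hand, $\mB_{T-1}[l,l]$ increases with $l$. The last $1600$ coordinates therefore give $1\ge r_T^2\ge4\,\mB_{T-1}[j,j]^2$. Since $\mB_{T-1}[j,j]\ge e^{-\tau_T/d_j}$, it follows that $\tau_T\ge d_j\log2$. By subadditivity of $\phi$,
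\[
\rho_T\ge e^{\phi(\tau_T)}\ge\frac{1+\log2}{1+2^{-1600}\log2}>\frac32>\hat\rho_{T+n'} .
\]
This proves the second claim. \qed

\subsection{Proof of Theorem~\ref{thm:closed}}

\paragraph{Part (a).} Let $1\le i\le T$. By \eqref{eq:basic}, $c_{i-1}=q(\vw_i)/\Lambda(\vw_i)$. By Proposition~\ref{prop:step}, each step lowers $\Lambda$ by at least one and does not lower $q$. Hence $c_{i-1}\ge q(\vw_0)/(\Lambda_0-i)$. For the same reasons,
\[
\frac{c_0}{c_{i-1}}\le\frac{\Lambda(\vw_i)}{\Lambda(\vw_1)}\le1-\frac{i-1}{\Lambda(\vw_1)}\le1-\frac{i-1}{\Lambda_0-1}=\frac{\Lambda_0-i}{\Lambda_0-1}.
\]
Also $1=\|\vw_0-\vw_1\|\le r_0c_0/(c_0+d_{\min})$, which gives the bound $c_0\ge d_{\min}/(r_0-1)$ of \cite{mfb}. Altogether,
\[
c_{i-1}\ge\frac{\bar d}{\Lambda_0-i}\ge\frac{d_{\min}}{r_0-1}.
\]
Applying the increasing function $\phi$ proves both the product bound and the comparison with \eqref{eq:old}. If $\vy_0$ is an eigenvector with eigenvalue $d$, then $\Lambda_0=r_0$, $\bar d=d$ and $c_{i-1}=d/(r_0-i)$, so the product bound is an equality.

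\paragraph{Part (b).} The estimate $r_t\le T-t+1$ follows from \eqref{eq:basic}. If $m_\theta=0$, the claimed lower bound is less than one and there is nothing to prove. Otherwise, let $\bs\Pi$ project onto the coordinates with $d_l\ge\theta$, and put $v_i\triangleq\|\bs\Pi\vw_i\|>0$ and $\Delta_i\triangleq v_i-v_{i+1}>0$. Then
\[
\Delta_i\le\|\bs\Pi(\vw_i-\vw_{i+1})\|=c_i\|\mH\bs\Pi\vw_{i+1}\|\le\min\{1,\ c_iv_{i+1}/\theta\}.
\]
So $\theta/c_i\le v_{i+1}/\Delta_i$ and $\Delta_i\le1$. With $a\triangleq\theta/d_j$ and $b\triangleq\theta/d_k$, we get
\[
\phi(c_i)=\int_b^a\frac{ds}{\theta/c_i+s}\ge\frac{(a-b)\Delta_i}{v_{i+1}+a\Delta_i}\ge\frac{(a-b)\Delta_i}{v_{i+1}+a}\ge(a-b)\log\frac{v_i+a}{v_{i+1}+a}.
\]
Sum over $i<t$, and use $v_0=m_\theta$ and $v_t\le r_t$.

\paragraph{Part (c).} By Theorem~\ref{thm:curve} and $r_{T-1}>1$,
\[
\tfrac12<\|e^{-\tau_{T-1}\mH}\vw_0\|\le r_0\,e^{-\tau_{T-1}/d_*}.
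\]
Thus $\tau_{T-1}\le d_*\log(2r_0)$. Apply the first bound in \eqref{eq:phi} to $c_0,\dots,c_{T-2}$ and the second to $c_{T-1}$. \qed

\subsection{Proof of Proposition~\ref{prop:count}}

The vector $\bs g_{\vx_i}$ is column $i$ of $\mG$, so $\bs p_{\vx_i}$ is column $i$ of $\mV$. The basis functions are therefore orthonormal as vectors of values on the training inputs. If $\bs\Pi$ projects onto the deleted coordinates, the mean squared change equals $\epsilon\|\bs\Pi\vw_t\|^2$. On those coordinates $e^{-\tau_t/d_k}\le e^{-\sigma_t/d_k}\le1/(2r_0)$. By Theorem~\ref{thm:curve},
\[
\|\bs\Pi\vw_t\|\le\|\ve_t\|+\|\bs\Pi e^{-\tau_t\mH}\vw_0\|<\tfrac12+\tfrac12=1 .
\]
The second claim follows from $\mB_{t-1}[k,k]\ge e^{-\tau_t/d_k}$ and $\tau_t\le\sigma_{t+n}$. \qed

\subsection{Proof of Proposition~\ref{prop:limit}}

The function $L/\Lambda_0$ does not depend on $\epsilon$, and it is a continuous increasing bijection from $[0,\infty)$ to $[0,1)$. Since $\Lambda_0\to\infty$, Theorem~\ref{thm:rounds} shows that $T/\Lambda_0\to1$, and that $L(\tau_t)/\Lambda_0$ and $L(\tau_{t-1})/\Lambda_0$ both tend to $\vartheta$. Hence $\tau_t\to s$ and $\tau_{t-1}\to s$. It follows that $\max_{i<t}c_i=c_{t-1}\to0$. Using $0\le x-\log(1+x)\le x^2/2$ for $x\ge0$, we obtain
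\[
0\le\log\mB_{t-1}[k,k]+\frac{\tau_t}{d_k}\le\frac{c_{t-1}\tau_t}{2d_k^2}\longrightarrow0 ,
\]
which proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:interp}}

We count rounds backward from the collapse. Write $r\triangleq r_T$ and, for $0\le l<T$,
\[
a_l\triangleq\frac{c_{T-1-l}}{d_*}=\frac1{d_*\|\mH\vw_{T-l}\|}.
\]
All iterates are supported on coordinates with eigenvalue at most $d_*$. Let $v_i$ be the norm of the part of $\vw_i$ with eigenvalue exactly $d_*$. Then $v_0=m$ and $v_T=m\prod_{l<T}(1+a_l)^{-1}$. Note that $T\to\infty$ by \eqref{eq:basic}.

\paragraph{A bound for every $l$.} Let $i<T$ and $\vu=\vw_i-\vw_{i+1}=\mH\vw_{i+1}/\|\mH\vw_{i+1}\|$. Then
\[
\|\mH\vw_i\|\ge\langle\vu,\mH\vw_i\rangle=\|\mH\vw_{i+1}\|+\langle\vu,\mH\vu\rangle\ge\|\mH\vw_{i+1}\|+1/d_* .
\]
Together with $\|\mH\vw_T\|\ge r/d_*$, this gives
\begin{equation}
\label{eq:dom}
a_l\le\frac1{r+l}\qquad(0\le l<T).
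\end{equation}

\paragraph{The limit for fixed $l$.} Fix $l$. Let $k_*$ be an index with $d_{k_*}=d_*$, and let $j$ be any index with $d_j<d_*$. Theorem~\ref{thm:closed}(b), with $\theta=d_*$ and $r_{T-l}\le l+1$, shows that $\rho_{T-l}(j,k_*)\to\infty$. Since $\vw_0[j]/m$ does not depend on $\epsilon$,
\[
\frac{\vw_{T-l}[j]}{v_{T-l}}=\frac{\vw_0[j]}{m\,\rho_{T-l}(j,k_*)}\longrightarrow0 .
\]
Therefore $v_{T-l}/r_{T-l}\to1$ and $d_*\|\mH\vw_{T-l}\|/r_{T-l}\to1$. By \eqref{eq:basic}, $r_{T-l}\le r+l$, so $a_l(r+l)\ge1-o(1)$. With \eqref{eq:dom}, we conclude that
\begin{equation}
\label{eq:fixed}
a_l\,(r+l)\to1\quad\text{for each fixed }l,\qquad v_T/r\to1 .
\end{equation}

\paragraph{Summation.} Fix $k$, put $b\triangleq b_k$, and define $\chi(a)\triangleq b\log(1+a)-\log(1+ba)$. Then
\begin{equation}
\label{eq:split}
\log\mB_{T-1}[k,k]=-\sum_{l<T}\log(1+ba_l)=b\log\frac{v_T}m+\sum_{l<T}\chi(a_l).
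\end{equation}
For all $a>0$,
\[
|a\chi'(a)|\le b+1,\qquad|\chi(a)|\le\tfrac12(b+b^2)\,a^2 .
\]
The first inequality says that $\chi$ is Lipschitz as a function of $\log a$. So \eqref{eq:fixed} gives $\chi(a_l)-\chi\big(\frac1{r+l}\big)\to0$ for each fixed $l$, even if $r$ approaches zero. By the second inequality and \eqref{eq:dom}, both $|\chi(a_l)|$ and $\big|\chi\big(\frac1{r+l}\big)\big|$ are at most $(b+b^2)/(2l^2)$ for $l\ge1$. Dominated convergence now yields
\[
\sum_{l<T}\chi(a_l)=\sum_{l=0}^\infty\chi\Big(\frac1{r+l}\Big)+o(1).
\]
For each $r>0$ the series can be evaluated exactly:
\[
\exp\sum_{l<N}\chi\Big(\frac1{r+l}\Big)=\Big(\frac{r+N}r\Big)^{b}\,\frac{\Gamma(r+N)\,\Gamma(r+b)}{\Gamma(r)\,\Gamma(r+N+b)}\ \xrightarrow[N\to\infty]{}\ r^{-b}\,\frac{\Gamma(r+b)}{\Gamma(r)} .
\]
Substituting into \eqref{eq:split} and using $v_T/r\to1$ gives the formula for $\mB_{T-1}[k,k]$. Dividing the formulas for $k$ and $j$ gives the one for $\rho_T$.

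Finally, $\Gamma(r+b_k)/\Gamma(r+b_j)$ is continuous and positive for $r\in[0,1]$. Hence $\rho_T(j,k)=\Theta(m^{b_j-b_k})$ for each of the finitely many pairs with $d_j<d_k$. The smallest of these exponents is $d_*\gamma$, and $m$ is proportional to $\epsilon^{-1/2}$. Thus $S=\Theta(\epsilon^{-d_*\gamma/2})$. \qed

\end{document}
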